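# Training the Middle Layer Near the Interpolation Threshold: An Eigenvalue Floor for Smooth Matérn Readouts

Claude

*Autonomous unpublished manuscript*

Notes, January 2027

## 1 Introduction and Summary

**Model.** The network $x\mapsto f_3(Wx)$ has a frozen readout $f_3$ and one trained matrix $W\in\mathbb R^{M'\times M}$. Given unit inputs $x_1,\dots,x_D$, gradient descent (GD) is run on $\mathcal E=\sum_d(f_3(Wx_d)-y_d^*)^2$. Its speed is governed by the *rate matrix*
$$R_{dd'}=\langle g_d,g_{d'}\rangle\langle x_d,x_{d'}\rangle,\qquad g_d=\nabla f_3(Wx_d),$$
whose diagonal entries $\alpha_d$ are the *sensitivities*. It is singular when $MM'<D$.

**The question.** Edmonds (*Training the Middle Layer: The Eigenvalue Floor Along Gradient Descent*, 2026) conjectures that, for a rich random readout, $\lambda_{\min}(R_t)\ge c\,\alpha_{\min}(t)$ at all times once $M<D$ and $MM'\ge CD$. The strongest form allows every $C>1$. His Theorem 9, a Lipschitz bootstrap, gives a floor under a hypothesis that he estimates to require $MM'\gtrsim D^2$. We prove a floor at $MM'=\Theta(D)$ for Gaussian-process readouts, with an explicit constant when the kernel is a sufficiently smooth Matérn kernel.

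**The random instance.** Let $f$ be the centered Gaussian process with kernel
$$\mathbb E\,e^{-S\|z-z'\|^2/2},\qquad S=(\nu-1)/\mathrm{Gamma}(\nu,1).$$
This is the Matérn kernel of smoothness $\nu$, with $\mathbb ES=1$ and $\operatorname{Var}S=1/(\nu-2)$. The value $\nu=\infty$ means $S=1$, the squared exponential kernel. Put $f_3(z)=f(z/\sigma)$. The $x_d$ are uniform on the sphere, $W_0$ and $W^*$ have $N(0,1/M)$ entries, and all of these are independent. The targets are $y_d^*=\kappa f_3(W^*x_d)$, so $\kappa=1$ is the usual teacher.

**Theorem 1** ([PROVED]). *Fix $\kappa\ge0$, $\varepsilon\in(0,\frac12]$, and constants $C,\nu,\eta$ satisfying one of the following, where $C_0,\eta_0$ are absolute constants.*

*(a) $C>1+\kappa^2/4$, $\ \nu_0(C,\kappa)\le\nu<\infty$, and $1/\nu\le\eta\le(\log\nu)^{-2}$.*

*(b) $C\ge C_0(1+\kappa^2)$, $\ 20\le\nu\le\infty$, and $0<\eta\le\eta_0$.*

*Let $D\to\infty$ with*
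$$D^\varepsilon\le M\le D^{1-\varepsilon},\qquad M'=\lceil CD/M\rceil,\qquad \sigma\le\sqrt{M'/M}\,/\log^4D,$$
*and run plain GD with step size $\eta\sigma^2/(2M')$. With probability tending to one, for all $t\ge0$,*
$$c\,\frac{M'}{\sigma^2}\le\lambda_{\min}(R_t)\le\lambda_{\max}(R_t)\le c'\,\frac{M'}{\sigma^2},\qquad \mathcal E_t\le(1-c)^t\,\mathcal E_0 .$$
*Here $c,c'>0$ depend only on $C,\kappa,\nu,\eta$. In particular, $\lambda_{\min}(R_t)\ge(c/c')\,\alpha_{\max}(t)$.*

**What this settles.** In the setting of (a), teacher targets need only $C>5/4$. Zero targets, or any $\kappa<2\sqrt{C-1}$, need only $C>1$, which cannot be lowered. Part (b) covers Edmonds's squared exponential kernel with a large constant $C$. The lower bound on the sensitivities, which he assumes, is part of the conclusion. The bound on $\sigma$ is the separation condition of his Section 3.3, with a higher power of the logarithm.

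We do not treat teacher targets with $C\le5/4$, the squared exponential kernel near the threshold, or cosine features.

**The idea.** Near the threshold we start the bootstrap late, at a time that we must show exists. A Matérn field has a little randomness at every small scale. So part of the gradient at one iterate can be resampled with no effect on earlier iterates and almost none on the field at later ones. This gives a second GD path with the same law. Comparing the two paths shows that GD neither stalls near a saddle nor approaches a solution where $R$ degenerates.

| Statement | Status | § |
|---|---|---|
| Independent equations, case (a): negative curvature, and at most one weak direction near solutions | Proved | 3.2 |
| GD on independent equations has a deterministic limit | Proved | 4.1 |
| In case (a), the limiting error becomes small | Proved | 4.4 |
| In cases (a) and (b), the limit has a floor | Proved | 4.2, 4.5 |
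| The floor transfers to the network (Theorem 1) | Proved | 5 |
| Teacher targets with $1<C\le5/4$ | Open | 6 |

**Earlier work.** Floors *at initialization* with nearly linear parameter counts were proved for other networks by Montanari and Zhong (arXiv:2007.12826) and by Bombari, Amani and Mondelli (arXiv:2205.10217). Bootstrap arguments appear in Oymak and Soltanolkotabi (arXiv:1812.10004).

The closest work on the proportional regime is by Montanari and Subag (arXiv:2306.13326, 2611.28390), on independent Gaussian equations on a sphere. They reach the threshold for Lipschitz algorithms by a purpose-built Hessian descent. Their guarantee for plain GD is a neural-tangent argument. The curvature computation in Lemma 5(ii) follows the idea behind their Hessian descent.

Comparing two paths near a saddle is due to Jin, Ge, Netrapalli, Kakade and Jordan (arXiv:1703.00887), whose algorithm injects noise. Here that role is played by local nondeterminism of the readout, in the sense of Berman and Pitt. Section 4.1 uses Gaussian conditioning as in Bolthausen's method and the work of Benning and Döring (see arXiv:2507.16315). Section 5 uses leave-one-out paths as in Chen, Chi, Fan and Ma (arXiv:1803.07726).

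**Labels.** [PROVED] means proved below from standard tools and the results cited. "W.h.p." means with probability tending to one.

## 2 Basic Facts

**Normalization.** Put $N=MM'$, $\beta=1/C$, $\tilde x_d=\sqrt M x_d$ and $W=W_0+\sigma\sqrt M\,w$. We view $w$ as a vector in $\mathbb R^N$, so $\|w\|$ is its Frobenius norm. Sample $d$ sees the translate of $f$ by $W_0x_d/\sigma$.

Until Section 5.5 we replace these translates by independent copies $f_d$ of $f$, and the targets by independent Gaussians:
$$F_d(w)=\frac{f_d(w\tilde x_d)}{\sqrt N},\qquad y\sim N(0,\kappa^2I/N),\qquad e=F-y,\qquad E=\tfrac12\|e\|^2.$$
Let $J$ be the Jacobian of $F$, and let $H_v=\sum_dv_d\nabla^2F_d$. Then $R=(M'/\sigma^2)JJ^T$, $\mathcal E=N\|e\|^2$, and GD reads
$$w_0=0,\qquad w_{t+1}=w_t-\eta J_t^Te_t .$$
The *reference system* is the case $M=1$, $D/N\to\beta$. It consists of $D$ independent equations on $\mathbb R^N$.

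**Suprema.** Take a centered Gaussian process on a subset of a ball of radius $\rho\ge2$ in $\mathbb R^n$. Suppose its standard deviations are at most $b$, and those of its increments are at most $b\|x-x'\|$. By Dudley's bound and Gaussian concentration, with probability at least $1-e^{-n}$ its absolute value is everywhere
$$O\big(b\sqrt{n\log\rho}\big).\tag{1}$$
Directional derivatives of $f$ of order $k\le4$ have variance $O(\mathbb ES^k)=O(1)$.

**Lemma 2** ([PROVED]; bumps). *Let $z_1,\dots,z_n$ have norms at least $\ell$, where $\ell\le1$. Let $I$ be an interval with left endpoint $S_0\ge\frac12$. The function*
$$h_{a,u}(z)=(a+\langle u,z\rangle)\prod_{i=1}^n\Big(1-\frac{\langle z,z_i\rangle}{\|z_i\|^2}\Big)^3\ \mathbb E\big[e^{-S\|z\|^2/2}\,\big|\,S\in I\big]$$
*vanishes with its first two derivatives at every $z_i$. Its norm in the Cameron–Martin space of $f$ is at most*
$$\frac{2(|a|+\|u\|)}{\sqrt{\mathbb P(S\in I)}}\sum_{k=0}^{3n}\Big(\frac{3n}{\ell\sqrt{S_0}}\Big)^k\sqrt{\frac{k+1}{k!}} .$$
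*Consequently, in any dimension, the covariance of the values and gradients of $f$ at $n+1$ points with mutual distances at least $\ell$ has least eigenvalue at least $(\ell/2n)^{O(n)}$.*

*Proof.* For the kernel with $S$ fixed, the expansion of $e^{S\langle z,z'\rangle}$ shows that $e^{-S\|z\|^2/2}\prod_{i\le k}\langle u_i,z\rangle$ has norm at most $\sqrt{k!}\,S^{-k/2}\prod\|u_i\|$. For the mixture, $\|\mathbb Eh_S\|^2\le\mathbb E\|h_S\|_S^2$. Expanding the product gives the bound.

For the last claim take $I=[\frac12,2]$, which has probability at least $\frac12$. A sum of bumps, one centered at each point, interpolates any unit vector of values and gradients with norm $(2n/\ell)^{O(n)}$. The squared norm of the minimal interpolant is the quadratic form of the inverse covariance. ∎

**Lemma 3** ([PROVED]). *Let $H$ be symmetric with $\|H\|<1$, and let $q(u)=\langle u,Hu\rangle/\|u\|^2$. Then $q(u-Hu)\le q(u)$ and $\|u-Hu\|\ge(1-q(u))\|u\|$. A relative perturbation of $u$ of size $\iota\le\frac12$ changes $q$ by $O(\iota\|H\|)$.*

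*Proof.* The step reweights the spectral measure of $u$ by the decreasing function $(1-\lambda)^2$, which cannot raise its mean. The second claim is Cauchy–Schwarz. The third holds because $u/\|u\|$ moves by $O(\iota)$. ∎

## 3 At a Single Weight Matrix

### 3.1 Independent gradients

Let $A_s$ be the $D\times N$ matrix with rows $\hat g_{s,d}\tilde x_d^T/\sqrt N$, where the $\hat g_{s,d}\sim N(0,I_{M'})$ are independent.

**Lemma 4** ([PROVED]). *In the regime of Theorem 1, and in the reference system, the following hold.*

*(i) Given typical inputs, with probability $1-O(1/D)$ the singular values of $A_s$ lie within $o(1)$ of $[1-\sqrt\beta,1+\sqrt\beta]$.*

*(ii) For a product $P$ of $k$ factors of the form $A_sA_j^T$, $\operatorname{tr}P/D$ tends to a constant that is the same in both models. In the regime of Theorem 1, for $k\le\log D$, the $L^2$ error is at most $(2k)^{O(k)}D^{-\varepsilon}$.*

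*Proof.* (i) We use Bandeira, Boedihardjo and van Handel (*Matrix concentration inequalities and free probability*, arXiv:2108.06312: Corollary 2.2, Lemma 2.5, and the smallest singular value bounds of Section 3). Let $A$ be a centered Gaussian $D\times N$ matrix with $\mathbb EAA^T=I$ and $\|\mathbb EA^TA\|=b\le1$, whose entries have a covariance matrix of norm $v^2$. Then, with probability $1-O(1/N)$, its singular values lie within $O(v^{1/2}\log^{3/4}N+v\sqrt{\log N})$ of $[1-\sqrt b,1+\sqrt b]$. Here $v^2=1/M'$ and $b=\|\sum_d\tilde x_d\tilde x_d^T\|/N\to\beta$.

(ii) The $(d,d')$ entry of $A_sA_j^T$ is $\langle x_d,x_{d'}\rangle\langle\hat g_{s,d},\hat g_{j,d'}\rangle/M'$, so the trace is a sum over closed walks. Consider a walk pattern with $b$ distinct vertices. By Wick's formula, the expectations of its $x$-factor and its $\hat g$-factor are sums over pairings of the half-edges at each vertex. For the $\hat g$-factor the pairings must respect the time labels. A pairing that cuts the edges into $n$ closed trails contributes $M^{n-k}(1+O(k^2/M))$ to the first and $M'^{\,n-k}$ to the second.

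The trails are independent in the cycle space, so $n\le k-b+1$. Equality forces them to be exactly the simple cycles, so at most one pairing attains it. Up to the stated error, the pattern therefore contributes $\beta^{b-1}$ if that pairing exists and respects the labels, and $0$ otherwise. For $M=1$ the $x$-factor is $1$ and $M'=N$, which gives the same limit.

Only pairs of walks sharing a vertex contribute to the variance. The same count bounds their total by $(2k)^{O(k)}/D$. ∎

Let $\xi_0,\xi_1,\dots$ be independent $N(0,I_D/N)$ vectors, independent of the $A_s$, with $y=\kappa\xi_0$. A *word vector* is a deterministic linear combination of alternating products of the $A_s$ and $A_s^T$ applied to the $\xi_i$. By Lemma 4 and concentration of Gaussian quadratic forms, inner products of word vectors have deterministic limits, the same in both models. Write $\|\cdot\|_{\lim}$ for the limiting seminorm.

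### 3.2 The landscape of the reference system

In case (b) take $\rho=4$. In case (a) take
$$\rho=\nu^2,\qquad\gamma=\tfrac14\big(2\sqrt{1-\beta}-\kappa\sqrt\beta\big),\qquad\delta_0=\nu^{-4/(1-\beta)},\qquad\delta=\delta_0^{k_0}.$$
Here $k_0$ is a large absolute constant, and $\nu$ is large in terms of $C$ and $\kappa$. The hypothesis $C>1+\kappa^2/4$ says exactly that $\gamma>0$.

Let $K=K_0\sqrt{\log\rho}$, with $K_0$ a large absolute constant. In both cases we may assume $\eta\le1/(4K^2)$.

**Lemma 5** ([PROVED]). *In the reference system, w.h.p. the following hold for all $\|w\|\le\rho$.*

*(i) The map $e$ and its first three derivatives have operator norm at most $K$.*

*(ii) In case (a), for every unit $v$ with $\langle v,e(w)\rangle\ge0$ there is a subspace $U$ of dimension at least $c_1N$ on which*
$$\|J(w)u\|\le\delta\|u\|,\qquad\langle u,H_v(w)u\rangle\le-\gamma\|u\|^2.$$
*Here $c_1=c_1(C,\kappa)>0$.*

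*(iii) In case (a), if $\|e(w)\|\le\delta_0$, then at most one of the $D$ singular values of $J(w)$ is below $\delta_0$.*

*Proof.* (i) Apply (1), noting that $\|y\|\to\kappa\sqrt\beta\le2$.

(ii) For fixed $(w,v)$, differentiating the kernel gives
$$H_v=\sqrt{\mathbb ES^2}\;\mathrm{GOE}-(\langle v,F\rangle+\omega)I.$$
The GOE matrix has off-diagonal variance $1/N$, and $\omega\sim N(0,\operatorname{Var}S/N)$. Both are independent of $(F,J)$.

The compression of the GOE matrix to $\ker J$ has semicircle edge $2\sqrt{1-\beta}$. By Gaussian concentration of Lipschitz spectral statistics, it has $c_1N$ eigenvalues below $-2\sqrt{1-\beta}+\gamma$, except with probability $e^{-\Omega(N^2)}$. Also $|\omega|\le\gamma$, except with probability $2e^{-\gamma^2(\nu-2)N/2}$.

For large $\nu$, both events hold throughout a $\delta/K$-net of pairs $(w,v)$, which has $\nu^{O(N)}$ points. For a general pair, use the subspace of the nearest net point. Since $\langle v,F\rangle\ge-\|y\|$, the Rayleigh quotient on it is at most
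$$-2\sqrt{1-\beta}+\kappa\sqrt\beta+2\gamma+O(\delta)+o(1)\le-\gamma .$$

(iii) Take a $\delta_0$-net of points $w$ and orthonormal pairs $v_1,v_2$. A violation yields a net point at which $e$, $J^Tv_1$ and $J^Tv_2$ all have norm $O(K\delta_0)$. These are independent Gaussian vectors of total dimension $D+2N$. The probability is therefore at most
$$O(\rho K^3)^N\,\delta_0^{-N-2D}\,\delta_0^{D+2N}=O(\rho K^3)^N\delta_0^{N-D}\to0.\qquad∎$$

## 4 Along the Gradient Descent Path

Apart from Lemma 6, this section concerns the reference system. All parameters and times stay fixed as $N\to\infty$, and statements about random objects hold w.h.p.

### 4.1 A deterministic limit

Let $Y(w)$ be the $D\times N$ matrix with rows $w(\tilde x_d\tilde x_d^T-I)$. It vanishes when $M=1$.

**Lemma 6** ([PROVED]; one step, any $M$). *Suppose that for each $d$ the vectors $z_{d,j}=w_j\tilde x_d$, $1\le j\le t$, are linearly independent. On an enlarged probability space,*
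$$\begin{aligned}F_t&=\sum_{s<t}a_sF_s+\sum_{s<t,\ j\le t}b_{sj}J_sw_j+b_t\xi,\\ J_t&=\sum_{s<t}l_sJ_s+\lambda_tA_t+\sum_{j\le t}\big(\pi_jw_j^T+\operatorname{diag}(\pi_j)Y(w_j)\big).\end{aligned}\tag{2}$$
*Here $\xi$ is fresh, and $A_t$ is fresh given the past and $F_t$. Each $\pi_j$ is a linear combination of the $F_s$ ($s\le t$), the $J_sw_i$ ($s<t$), the $A_tw_i$, and $t$ further fresh vectors $\xi$.*

*The coefficients are diagonal matrices. Their $d$-th entries are continuous functions of the Gram matrix of the $z_{d,j}$, determined by the kernel alone. The entries of $b_t$ and $\lambda_t$ are positive.*

*Proof.* Fix $d$, and let $Z$ be the span of the $z_j=z_{d,j}$. Each query point is a function of earlier observations, so we may condition as if the points were fixed.

By isotropy, the components of the gradients orthogonal to $Z$ are independent of the values and of the components in $Z$. They are also independent across orthogonal directions, each with covariance
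$$\Sigma_{sj}=\mathbb E\big[Se^{-S\|z_s-z_j\|^2/2}\big].$$
The remaining data, $f_d(z_s)$ and $\langle\nabla f_d(z_s),z_j\rangle$, have a covariance that depends only on the Gram matrix. Both covariances are nonsingular by Lemma 2.

Regress $f_d(z_t)$ on the past, and then regress the $Z$-component of $\nabla f_d(z_t)$. The other component of the gradient is the projection onto $Z^\perp$ of $\sum_sl_s\nabla f_d(z_s)+\lambda_t\hat g_{t,d}$. Undoing the projection adds a combination of the $z_j$, which we collect in the $\pi_j$. ∎

In the reference system, suppose the Gram matrix of $w_1,\dots,w_t$ has a nonsingular limit. Replace the coefficients in (2), and all inner products, by their limits. Inductively, this approximates $F_t$ and $w_{t+1}$ within $o(1)$ by word vectors $F_t^\flat$ and $w^\flat_{t+1}$. It approximates $J_t$ in operator norm by
$$J_t^\flat=B_t+\sum_{j\le t}\pi^\flat_{t,j}\,w_j^{\flat T},\tag{3}$$
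where the $\pi^\flat_{t,j}$ are word vectors. The matrix $B_t$ combines $A_0,\dots,A_t$ using a row of the Cholesky factor of $\Sigma$. Since $\Sigma_{tt}=1$, it has the law of $A_0$.

The limit $r_t$ of $\|e_t\|$ is positive, because $b_t>0$. The fresh term $A_t^Te_t$ puts $w_{t+1}$ at limiting distance at least $\eta\lambda_tr_t$ from the span of the earlier iterates. So the induction continues for every $t$.

Define the deterministic sequences
$$G_t=\lim\|J_t^Te_t\|,\qquad\Lambda_t=\eta\sum_{s<t}G_s,\qquad\mu_t=\inf_q\frac{\|J_t^{\flat T}q\|_{\lim}}{\|q\|_{\lim}},$$
where $q$ ranges over word vectors in $\mathbb R^D$ with $\|q\|_{\lim}>0$. The least singular value satisfies $s_{\min}(J_t)\le\mu_t+o(1)$.

On the ball of Lemma 5, $\nabla^2E$ has norm at most $2K^2$ and is $4K^2$-Lipschitz. Hence, while $\Lambda_t\le\rho-1$,
$$\begin{gathered}r_{t+1}^2\le r_t^2-\eta G_t^2,\qquad r_{t+1}\ge\tfrac34r_t,\qquad G_{t+1}\ge\tfrac12G_t,\\ \mu_tr_t\le G_t\le Kr_t,\qquad|\mu_{t+1}-\mu_t|\le K\eta G_t.\end{gathered}\tag{4}$$

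Moreover $\mu_t>0$ at these times. Indeed, for a fixed unit $v$, the fresh matrix $A_t$ gives $\mathbb P(\|J_t^Tv\|\le2a)\le O(a/\lambda_t)^{N-t}$, conditionally on a typical past. An $a/K$-net of such $v$ has at most $(3K/a)^D$ points. As $\beta<1$, the union bound succeeds for a small constant $a$.

**Proposition 7** ([PROVED]). *In cases (a) and (b), $\inf_t\mu_t>0$ and $\sup_t\Lambda_t\le\rho-1$.*

The rest of this section proves this.

### 4.2 A bootstrap that may start late

**Lemma 8** ([PROVED]). *Proposition 7 holds if some $t$ has $\Lambda_t\le\rho/2$ and $\mu_t^2\ge8Kr_t$.*

*Proof.* For $s\ge t$, as long as $\mu_s\ge\mu_t/2$, (4) gives
$$\eta G_s\le\frac{r_s^2-r_{s+1}^2}{G_s}\le\frac{4(r_s-r_{s+1})}{\mu_t}.$$
So $\Lambda_{s+1}-\Lambda_t\le4r_t/\mu_t\le\mu_t/(2K)\le\frac12$, and $\mu_{s+1}\ge\mu_t/2$. The finitely many earlier $\mu_s$ are positive. ∎

Since $\mu_0\ge1-\sqrt\beta$ and $r_0^2=\beta(1+\kappa^2)$, the choice $t=0$ settles case (b). For the rest of the section we are in case (a).

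### 4.3 Resampling one gradient

**Lemma 9** ([PROVED]). *Let $0<p\le\delta$, $t\le1/p$, $G_t>p$ and $\Lambda_t\le\rho/2$. Let $U$ be a subspace of dimension at least $c_1N$, determined by $y$ and by $F$ and its first two derivatives at $w_0,\dots,w_t$. There is a field $F'$ such that $(F',y)$ has the law of $(F,y)$ and its GD path $w'_s=w_s+\Delta_s$ satisfies:*

*(i) $\Delta_s=0$ for $s\le t+1$, $\ \Delta_{t+2}\in U$, and $p^{11\nu}\le\|\Delta_{t+2}\|\le p^{9\nu}$;*

*(ii) for each $s\ge t+2$ with $\Lambda_s\le\rho-1$, the values and Jacobians of $F$ and $F'$ at $w'_s$ differ by at most $e^{-1/p}$.*

*Proof.* The steps into and out of $w_{t+1}$ each lower $E$ by more than $\eta p^2/8$. Since $E$ decreases along the path and is $K^2$-Lipschitz, $w_{t+1}$ is at distance at least $\ell=p^3$ from every other iterate under consideration.

Let $h_u$ be the bump $h_{0,u}$ of Lemma 2, centered at $w_{t+1}$ and vanishing at $w_0,\dots,w_t$. Use $I=[S_0,2S_0]$ with $S_0=p^{-10}$. The gamma density gives $\mathbb P(S\in I)\ge S_0^{-\nu}$ for large $\nu$, and $3(t+1)\le\ell\sqrt{S_0}$. So, with $\theta=p^{10\nu}$, the map $u\mapsto\theta h_u$ is a contraction into the Cameron–Martin space.

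Condition on the data that determine $U$. The functions $h_u$ vanish to second order at the observed points, so they lie in the Cameron–Martin space of the conditioned field. By domination of covariances we can write
$$F=F^\circ+\theta h_\zeta\,\frac{e_t}{\|e_t\|},$$
where $\sqrt N\zeta$ is a standard Gaussian vector in $U$, conditionally independent of $F^\circ$. Define $F'$ by replacing $\zeta$ with an independent copy $\zeta'$.

The two paths agree through time $t+1$. Since $h_u(w_{t+1})=0$ and $\nabla h_u(w_{t+1})=u$,
$$\Delta_{t+2}=\eta\theta\,\frac{\langle e_t,e_{t+1}\rangle}{\|e_t\|}\,(\zeta-\zeta').$$
Now $\|e_{t+1}-e_t\|\le\|e_t\|/4$, $\ r_t>p/K$, and $\sqrt{c_1}\le\|\zeta-\zeta'\|\le2$. This proves (i).

At a distance $x\in[\ell,2\rho]$ from the center, $h_u$ and its gradient are at most
$$p^{-O(1)}\,e^{3(t+1)x/\ell-S_0x^2/2}\,\|u\|\le e^{-1/p}\|u\|.$$
The separation in the first paragraph also holds for the path of $F'$. This proves (ii). ∎

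The two paths have the same limits $r_s,G_s,\mu_s$. We will follow them for $p^{-O(\nu)}$ steps, during which $r_s$ and $\|\Delta_s\|$ stay above $p^{O(\nu)}$. Since $p\le\nu^{-4}$, errors of size $p^{-O(\nu)}e^{-1/p}+o(1)$ affect none of the estimates, and we call them *negligible*. Up to negligible errors, $w'$ is a GD path of $F$ from time $t+2$ on.

### 4.4 The error becomes small

**Lemma 10** ([PROVED]). *There is $t_1\le\delta^{-3}$ with $r_{t_1}<\delta$, $G_{t_1}>\delta^4$ and $\Lambda_{t_1}\le\rho/4$.*

*Proof.* Put $p=\delta^4$ and $\tau=\nu\log^2\nu$. Suppose $t$ satisfies the hypotheses of Lemma 9 and $r_t\ge\delta$. This holds at $t=0$, where $G_0=r_0$. Set
$$n=\Big\lceil\frac{\tau}{\eta r_t}\Big\rceil,\qquad\varrho=\frac{\gamma r_t}{16K^2}.$$

*The path must move.* We claim that $\Lambda_{t+n}-\Lambda_t\ge\varrho$. Suppose not. Apply Lemma 9 with the subspace $U$ of Lemma 5(ii) at $w_t$, for $v=e_t/\|e_t\|$. On $U$, the Rayleigh quotient of $\nabla^2E(w_t)=J^TJ+\|e_t\|H_v$ is at most $\delta^2-\gamma r_t+o(1)$.

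Let $\bar H_s$ be the average of $\nabla^2E$ over the segment $[w_s,w_s']$. For $s\ge t+2$ we have $\Delta_{s+1}=(I-\eta\bar H_s)\Delta_s$, up to negligible errors. Both paths have length less than $\varrho$ on $[t,t+n]$, so the total variation of $\bar H_s$ there is at most $4K^2\varrho=\gamma r_t/4$.

By Lemma 3, the Rayleigh quotient of $\bar H_s$ at $\Delta_s$ stays below $-\gamma r_t/2$. Therefore
$$\|\Delta_{t+n}\|\ge p^{11\nu}e^{\gamma\tau/8}>1,$$
because $\log(1/p)=O(\log\nu)$. This contradicts $\|\Delta_{t+n}\|\le2\varrho$.

*Repeating the argument.* Let $t'\le t+n$ be the first time with $\Lambda_{t'}-\Lambda_t\ge\varrho$. Let $t''$ be the last time in $[t,t']$ with $G_{t''}>p$. By (4), $\Lambda_{t'}-\Lambda_{t''}\le2p\eta n\le\varrho/2$. So $l=\Lambda_{t''}-\Lambda_t$ lies in $[\varrho/2,1]$.

By (4) and Cauchy–Schwarz, $r_t^2-r_{t''}^2\ge l^2/(\eta n)\ge l\varrho/(2\eta n)$. Hence
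$$l=O(K^2\tau/\gamma)\log(r_t/r_{t''}),\qquad t''-t\le2nl/\varrho .$$
Restart from $t''$ until the error is below $\delta$. The logarithms telescope, and the last round has length at most $1$. So the total length is $O(\nu\log^4\nu)\le\rho/4$, and the total number of steps is $\nu^{O(1)}\delta^{-2}\le\delta^{-3}$. These bounds also verify the hypotheses of Lemma 9 at every restart. ∎

### 4.5 The path avoids singular solutions

**Lemma 11** ([PROVED]). *Some $t$ has $\Lambda_t\le\rho/2$ and $\mu_t^2\ge8Kr_t$.*

*Proof.* Suppose instead that
$$\mu_t^2<8Kr_t\quad\text{whenever }\Lambda_t\le\rho/2.\tag{5}$$
Write $O^*$ for a bound up to an absolute power of $1/\delta_0$. We take $k_0$ so large that each $O^*(\delta^{1/4})$ below is much smaller than $\gamma/K$.

*Step 1: a starting time.* Call $t$ *fast* if $G_t>\delta^{1/4}r_t$. Along a run of fast times starting at $t_1$, we have $r_{t+1}\le(1-\eta\sqrt\delta/2)r_t$. Such a run has $\eta\sum r_t\le2\sqrt\delta$ and length at most $2K\sqrt\delta$.

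If all $t\ge t_1$ are fast (*the fast case*), put $t_2=t_1$. Otherwise (*the slow case*), let $t_2$ be the first $t\ge t_1$ that is not fast. Put $r_*=r_{t_2}<\delta$ and $p=r_*^4$. By Lemma 10 and (4), $G_{t_2}>p$ and
$$t_2\le\delta^{-3}+\frac{2\log(\delta/r_*)}{\eta\sqrt\delta}\le\frac1p .$$

*Step 2: a window.* Define
$$\tau_t=\eta\sum_{t_2\le s<t}r_s,\qquad\tau_*=r_*^{-1/10},\qquad\varrho=r_*^{9/20}.$$
Let $t_3$ be the first time with $\tau_t\ge\tau_*$ or $r_t\le p^{30\nu}$. Then $t_3-t_2\le p^{-O(\nu)}$. Since $\eta G_s^2/r_s\le2(r_s-r_{s+1})$, Cauchy–Schwarz gives
$$\Lambda_t-\Lambda_{t_2}\le\sqrt{2\tau_tr_*}\le2\varrho\qquad(t\le t_3).$$
In particular, (5) applies throughout the window.

*Step 3: two paths.* Let $v$ be the bottom left singular vector of $J_{t_2}$, signed so that $\langle v,e_{t_2}\rangle\ge0$. Put $H=H_v(w_{t_2})$. Apply Lemma 9 at $t_2$, with the subspace of Lemma 5(ii) for this $v$.

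Write $e'_t=e(w'_t)$ and $J'_t=J(w'_t)$, and let $\bar J_t$ be the average of $J$ over $[w_t,w'_t]$. Then $e'_t-e_t=\bar J_t\Delta_t$. By (5),
$$s_{\min}(J_t),\ s_{\min}(J'_t)=O^*(\sqrt{r_t}),\qquad s_{\min}(\bar J_t)=O^*(\sqrt{r_t}+\|\Delta_t\|).\tag{6}$$

All three matrices are within $O^*(\varrho)$ of $J_{t_2}$. By Lemma 5(iii), their other singular values exceed $\delta_0/2$. Let $v_t,v'_t,\bar v_t$ be their bottom left singular vectors, signed to be near $v$. Let $Q_t$ project onto the top $D-1$ right singular vectors of $\bar J_t$, and put $P_t=I-Q_t$. Because of the gap, these vectors and projections are $O^*(1)$-Lipschitz functions of the matrices.

*Step 4: in the slow case the error follows the weak direction.* Put $a_t=\langle v_t,e_t\rangle$ and $b_t=\|e_t-a_tv_t\|$. We have
$$e_{t+1}=(I-\eta J_tJ_t^T)e_t+O^*(\eta r_t^2),\qquad\|v_{t+1}-v_t\|=O^*(\eta r_t).$$
With (6), this gives
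$$a_{t+1}=a_t+O^*(\eta r_t^2),\qquad b_{t+1}\le(1-\eta\delta_0^2/4)\,b_t+O^*(\eta r_t^2).$$
Since $t_2$ is not fast, the ratio $\varphi_t=b_t/a_t$ starts at $O^*(\delta^{1/4})$. While it is at most $1$,
$$\varphi_{t+1}\le(1-\eta\delta_0^2/4)\,\varphi_t+O^*(\eta r_t).\tag{7}$$
So $a_t$ stays positive, $\varphi_t$ stays below $1$, and $\eta\sum\varphi_t=O^*(\tau_*)$.

The same holds for $w'$, whose one extra displacement is at most $p^{9\nu}$. From now on $\varphi_t$ denotes the larger of the two ratios.

*Step 5: the difference of the paths.* Omitting the index $t$,
$$J'^Te'-J^Te=\bar J^T\bar JQ\Delta+\bar J^T\bar v\,\langle\bar v,e'-e\rangle+\big[(J'-\bar J)^Te'+(\bar J-J)^Te\big].$$
By Taylor's formula, the bracket equals $H_{(e+e')/2}(w_{t_2})\Delta+O^*(r_t\varrho\|\Delta\|)$. Also
$$|\langle\bar v,e'-e\rangle|\le\min\big(3r_t,\ s_{\min}(\bar J)\|\Delta\|\big).$$
So by (6) the middle term is $O^*(r_t\|\Delta\|)$, whether or not $\|\Delta\|\le\sqrt{r_t}$. Thus, in both cases,
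$$\Delta_{t+1}=(I-\eta\bar J_t^T\bar J_tQ_t-\eta r_tH)\Delta_t+O(\iota_t\|\Delta_t\|),\qquad\iota_t=O^*(\eta r_t).\tag{8}$$
In the fast case, $\sum\iota_t=O^*(\sqrt\delta)$.

In the slow case we use the fact that the two paths have the same loss: $\langle e'+e,e'-e\rangle$ is negligible. Since $\bar v$ is within $O^*(\varphi_t+\|\Delta\|)$ of $(e+e')/(2r_t)$,
$$|\langle\bar v,e'-e\rangle|=O^*(\varphi_t+\|\Delta\|)\min(r_t,\|\Delta\|).$$
By (6), the middle term is then $O^*(\sqrt{r_t}\,\varphi_t+r_t\varrho)\|\Delta\|$. The difference between the bracket and $r_tH\Delta$ obeys the same bound. By Step 4, we may take $\sum\iota_t=O^*(\tau_*\varrho)$.

In either case, $\sum\iota_t=O^*(\delta^{1/3})$.

*Step 6: the difference persists.* Put $u_t=P_t\Delta_t$ and $\chi_t=\|Q_t\Delta_t\|/\|u_t\|$. Since $\Delta_{t_2+2}\in U$, initially $\chi_t=O^*(\delta)$. We also have
$$\|P_{t+1}-P_t\|=O^*(\eta G_t)=O^*(\eta r_t).$$
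Projecting (8) shows that $\chi_t$ satisfies (7). Hence $\chi_t=O^*(\delta)$ throughout, and $\eta\sum\chi_t=O^*(\tau_*)$. It follows that
$$u_{t+1}=(I-\eta r_tP_tHP_t)u_t+O(\iota'_t\|u_t\|),$$
where $\iota_t'=\iota_t+O^*(\eta G_t+\eta r_t\chi_t)$ has sum $O^*(\delta^{1/3})$.

The Rayleigh quotient of $H$ at $u_t$ starts below $-\gamma+O^*(\delta)$. On the range of $P_t$ it agrees with that of $P_tHP_t$. So Lemma 3 gives, for $t_2+2\le t\le t_3$,
$$\langle u_t,Hu_t\rangle\le-\tfrac\gamma2\|u_t\|^2,\qquad\|u_t\|\ge\tfrac12\,p^{11\nu}e^{\gamma\tau_t/4}.\tag{9}$$

*Step 7: the contradiction.* We have $\|u_t\|\le1$, while $\tau_*$ is far larger than $\nu\log(1/p)/\gamma$. By (9), the window must therefore end with $r_{t_3}\le p^{30\nu}$. At that time,
$$\langle u,J'^Tv'_{t_3}-J^Tv_{t_3}\rangle=\langle\bar Ju,v'_{t_3}-v_{t_3}\rangle+\langle u,H\Delta\rangle+O^*(\varrho)\|u\|^2\le-\tfrac\gamma4\|u\|^2 .$$
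Here we used $\|\bar Ju\|=O^*(\varrho)\|u\|$ and $\|v'_{t_3}-v_{t_3}\|=O^*(\|u\|)$. By (6), the left side has absolute value $O^*(p^{15\nu})\|u\|$. So $\|u\|=O^*(p^{15\nu})$, contradicting (9). ∎

Lemmas 8 and 11 prove Proposition 7.

## 5 Back to the Network

Now let $M$ be as in Theorem 1. Put
$$c_0=\min\big(1-\sqrt\beta,\ \inf_t\mu_t\big),\qquad T=\lceil(\log\log D)^2\rceil,\qquad T_1=\lceil\log^2D\rceil .$$
The letter $L$ denotes a power of $\log D$, and $\Theta$ denotes a quantity $\exp((\log\log D)^{O(1)})$. Both may change from line to line. Note that $\Theta^T$ is again of the form $\Theta$, and that $\Theta=D^{o(1)}$. Write $|w|_\infty=\max_d\|w\tilde x_d\|$.

### 5.1 Uniform bounds

**Lemma 12** ([PROVED]). *W.h.p., for all $\|w\|,\|w'\|\le D$ and all $v\in\mathbb R^D$,*
$$\begin{gathered}\|e(w)\|+\|J(w)\|\le L,\qquad\|J(w)-J(w')\|\le L|w-w'|_\infty+1/D,\\ \|H_v(w)\|\le L\|v\|+L\sqrt M\|v\|_\infty,\qquad\|Y(w)\|\le L\big(\sqrt D\|w\|+\sqrt M|w|_\infty\big).\end{gathered}$$

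*Proof.* By (1), all the $f_d$ and their first three derivatives are at most $L\sqrt{M'}$ on the ball of radius $D^2$. A net and a union bound over sets $V$ of samples give
$$\Big\|\sum_{d\in V}\tilde x_d\tilde x_d^T\Big\|=O(M+|V|\log D).$$
For $\|a\|=1$, call $d$ *heavy* if $\|a\tilde x_d\|^2$ exceeds a large multiple of $\log D$. The last display implies $\sum_{\rm heavy}\|a\tilde x_d\|^2=O(M)$.

For fixed $w$, unit $a,v$ and $k\le2$, consider
$$N^{-1/2}\sum_dv_d\,\nabla^kf_d(w\tilde x_d)[a\tilde x_d,\dots,a\tilde x_d].$$
It is Gaussian with variance $O(b^2/N)$, where $b^2=\sum_dv_d^2\|a\tilde x_d\|^{2k}$. A $D^{-20}$-net has $e^{O(N\log D)}$ points, so the sum is at most $Lb+1/D$ uniformly in $w,a,v$. For its increment between $w$ and $w'$, the same argument multiplies $b$ by $|w-w'|_\infty$.

Apply these bounds to $v$ restricted to the samples that are not heavy, so that $b\le L$. On the heavy samples use the derivative bound $L\sqrt{M'}$. Their contribution is $L$ for $J$, $L|w-w'|_\infty$ for its increment, and $L\sqrt M\|v\|_\infty$ for $H_v$.

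The last inequality follows from the same split, since $(Y(w)a)_d=\langle w\tilde x_d,a\tilde x_d\rangle-\langle w,a\rangle$. ∎

### 5.2 Leaving one sample out

Let $w_t^{(d)}$ be the GD path with sample $d$ deleted. Put $z_t^\circ=w_t^{(d)}\tilde x_d$ and $m_t=\max_d\|w_t-w_t^{(d)}\|$. By Lemma 12, all these paths have norm at most $L$ up to time $T_1$.

The path $w^{(d)}$ is independent of $(x_d,f_d,y_d)$. Gaussian tails and the Hanson–Wright inequality on the sphere therefore give, w.h.p. for all $d$ and all $s,j\le T_1$,
$$\begin{gathered}\|z_s^\circ-z_j^\circ\|\le L\|w_s^{(d)}-w_j^{(d)}\|,\qquad\big|\langle z_s^\circ,z_j^\circ\rangle-\langle w_s^{(d)},w_j^{(d)}\rangle\big|\le L\|w_s^{(d)}\|_{\rm op},\\ |f_d(z_s^\circ)|+\sqrt N|y_d|+|\langle\nabla f_d(z_s^\circ),z_j^\circ\rangle|\le L.\end{gathered}\tag{10}$$

So $w^{(d)}$ follows GD for the full loss, with an error of at most $L/\sqrt N$ per step. On each segment $[w_t,w_t^{(d)}]$ we have $\|e\|_\infty\le L(N^{-1/2}+m_t)$, by comparing coordinate $d'$ with its value at $w_t^{(d')}$. Since $\nabla^2E=J^TJ+H_e$,
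$$m_{t+1}\le\Big(\sup\|I-\eta J^TJ\|+L\sup\|e\|+L\sqrt M\,(N^{-1/2}+m_t)\Big)m_t+\frac L{\sqrt N},\tag{11}$$
where the suprema are over these segments.

By induction, $m_t\le\Theta/\sqrt N$ for $t\le T$. Hence $\|z_{d,t}-z_t^\circ\|\le\Theta/\sqrt{M'}$. With (10) and the derivative bound $L\sqrt{M'}$, this gives
$$|w_s|_\infty+|f_d(z_{d,s})|+|\langle\nabla f_d(z_{d,s}),z_{d,j}\rangle|\le\Theta\qquad(s,j\le T).\tag{12}$$

### 5.3 The first $T$ steps

**Lemma 13** ([PROVED]). *W.h.p., uniformly in $t\le T$, we have $\|e_t\|=(1+o(1))r_t$ and $|w_t|_\infty\le\rho$, and the singular values of $J_t$ lie within $o(1)$ of $[c_0,K]$.*

*Proof.* *The coefficients.* By (4), $G_t\ge2^{-t}G_0$. The decrease of the loss then shows that the limiting iterates up to time $T$ have mutual distances at least $e^{-O(T)}$. By Lemma 2, the covariance of their values and gradients is at least $I/\Theta$. In particular $\lambda_t\ge1/\Theta$.

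The limiting Gram matrix has determinant at least $\prod_{t<T}(\eta\lambda_tr_t)^2\ge1/\Theta$ and trace $O(T)$. So its least eigenvalue is at least $1/\Theta$.

The coefficients in (2) come from inverses and Cholesky factors of the covariances in Lemma 6. Hence they are bounded by $\Theta$, and are $\Theta$-Lipschitz within distance $1/\Theta$ of the limiting Gram matrix.

*The word vectors.* Evaluate the expressions $F_t^\flat,w_t^\flat,J_t^\flat$ of Section 4.1 with the present $A_s$ and $\xi_i$. Their words have length $O(T)$, and the absolute values of their coefficients sum to at most $\Theta$. By Lemma 4 and Chebyshev's inequality, all inner products of words of length $O(T)$ are within $\Theta D^{-\varepsilon/2}$ of their limits. We claim also that
$$\|w_t^\flat\|_{\rm op}\le\Theta D^{-\varepsilon/2},\qquad|w_t^\flat|_\infty\le\Theta,\qquad\|Y(w_t^\flat)\|\le\Theta D^{(1-\varepsilon)/2}.\tag{13}$$

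Given the inputs and the $A_s$, the vector $w_t^\flat$ is centered Gaussian with covariance at most $\Theta I/N$. The three quantities in (13) are seminorms. By Anderson's inequality, it suffices to bound them for an independent matrix $w$ with $N(0,1/N)$ entries.

For such a $w$ the first two bounds are standard. Given $w$, the rows of $Y(w)$ are independent. Their second moment operator has norm at most $2\|w\|_{\rm op}^2$, because $\operatorname{Var}(\tilde x^TB\tilde x)\le2\|B\|_F^2$. Their squared lengths are $O(M)$, outside an event of superpolynomially small probability. The matrix Chernoff inequality gives $\|Y(w)\|^2\le L(D^{1-\varepsilon}+M)$, proving (13).

*The errors.* Let $\iota_t$ be the largest of $D^{-\varepsilon/2}$, the norms $\|w_s-w_s^\flat\|$ for $s\le t$, and the norms $\|F_s-F_s^\flat\|$ and $\|J_s-J_s^\flat\|$ for $s<t$. Assume $\iota_t\le D^{-\varepsilon/4}$.

By (10) and (13), the Gram matrix of every sample is within $\Theta\iota_t$ of the limit. So Lemma 6 applies, and its coefficients are within $\Theta\iota_t$ of their limits. By (12), $\|\pi_j\|_\infty\le\Theta/\sqrt N$. Applying Lemma 12 to $w_j-w_j^\flat$ and using (13),
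$$\|\operatorname{diag}(\pi_j)Y(w_j)\|\le\Theta\iota_t .$$
Thus (2) is the reference recursion up to errors $\Theta\iota_t$, and $\iota_{t+1}\le\Theta\iota_t$. This factor $\Theta$ comes from the bounds above and does not depend on $t$. Hence $\iota_{T+1}\le\Theta D^{-\varepsilon/2}$.

The first two claims follow, since $r_t\ge1/\Theta$ and $\Lambda_t\le\rho-1$.

*The singular values.* Let $v$ be a unit left singular vector of $J=J_t^\flat$, with singular value $s$. Suppose $s$ is a fixed distance outside $[1-\sqrt\beta,1+\sqrt\beta]$. By (3), the vector
$$(s^2-B_tB_t^T)v=(JJ^T-B_tB_t^T)v$$
is a combination of the $\pi_{t,j}^\flat$ and $B_tw_j^\flat$, with coefficients at most $\Theta$.

Expand $(s^2-B_tB_t^T)^{-1}$ in powers of $B_tB_t^T-(1+\beta)I$, and keep $T$ terms. By Lemma 4(i), this approximates $v$ within $e^{-\Omega(T)}$ by a combination $q$ of words of length $O(T)$, with coefficients at most $\Theta$.

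For all such combinations, $\|q\|$ and $\|J^Tq\|$ are within $o(1)$ of their limiting values. In the reference system those satisfy
$$\mu_t\|q\|_{\lim}\le\|J^Tq\|_{\lim}\le K\|q\|_{\lim}.$$
Since $\|J\|\le L$ and $Le^{-\Omega(T)}\to0$, it follows that $\mu_t-o(1)\le s\le K+o(1)$. ∎

### 5.4 From $T$ to $T_1$

By (4) and Lemma 13, $\|e_T\|\le e^{-\Omega(T)}$. This is smaller than every negative power of $\log D$. We show by induction, for $T\le t\le T_1$, that
$$\|e_t\|\le\Big(1-\frac{\eta c_0^2}2\Big)^{t-T}\|e_T\|,\qquad m_t\le\Big(1+\frac1{T_1}\Big)^{t-T}\Big(m_T+\frac{(t-T)L}{\sqrt N}\Big).\tag{14}$$

Assume (14) up to time $t$. Then $m_t\le\Theta/\sqrt N$, and $\|w_s-w_T\|\le L\|e_T\|$ for $T\le s\le t+1$. By (10), every point $w$ of a segment $[w_t,w_t^{(d)}]$ has
$$|w-w_T|_\infty\le L\|e_T\|+\Theta/\sqrt{M'} .$$
By Lemma 12, $J(w)=J_T+o(1)$ there, so $\|I-\eta J^TJ\|\le1$. Now (11) gives the bound on $m_{t+1}$.

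The same argument then shows that $J=J_T+o(1)$ on $[w_t,w_{t+1}]$. Therefore
$$e_{t+1}=\big(I-\eta J_TJ_T^T+o(1)\big)e_t,$$
which completes the induction. In particular, $J_t=J_T+o(1)$ and $|w_t|_\infty\le\rho+o(1)$ uniformly up to $T_1$.

### 5.5 One readout, and all times

W.h.p., the $2D$ centers $W_0x_d/\sigma$ and $W^*x_d/\sigma$ have mutual distances $\Omega(\log^4D)$. Condition on them, and write
$$f(z)=\int(2S/\pi)^{M'/4}e^{-S\|z-u\|^2}\,\Xi(du,dS),$$
where $\Xi$ is white noise for Lebesgue measure times the law of $S$.

For each center, form a copy of $f$ using $\Xi$ on its Voronoi cell and fresh noise elsewhere. These copies are independent. After translation their law does not depend on the centers, so they realize the model of Section 2.

For fixed $S$, the squared integrand is the density of $N(z,I/(4S))$. Let $z$ be within $\rho+1$ of a center. Such a Gaussian point leaves the cell with probability $e^{-\Omega(\log^4D)}$. To see this, split according to whether $S<\log^{-4}D$, and sum over the bisecting hyperplanes.

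By Cauchy–Schwarz, the difference between $f$ and the copy has variance $e^{-\Omega(\log^4D)}$ at $z$. So do its directional derivatives of order at most two. By (1), the values and gradients of $f$ and the copies agree within $e^{-\Omega(\log^4D)}$ throughout all these balls.

*Proof of Theorem 1.* One GD step is $D^{O(1)}$-Lipschitz. So, up to time $T_1$, the iterates, errors and Jacobians of the network differ from those analyzed above by at most
$$D^{O(T_1)}e^{-\Omega(\log^4D)}\le e^{-\log^3D}.$$
Lemma 13, (4) and (14) now give the conclusion up to $T_1$. They also give $\|e_{T_1}\|\le D^{-2}$.

On the ball of radius $1/D$ about $w_{T_1}$, the Jacobian of the network is $J_T+o(1)$, by Lemma 12 and the coupling. Inside this ball the error contracts by a factor $1-\eta c_0^2/2$ at each step. The remaining path thus has length $O(D^{-2})$ and never leaves the ball.

Hence the singular values of $J_t$ lie in $[c_0/2,2K]$ for all $t$, and the error decays geometrically. Since $R=(M'/\sigma^2)JJ^T$, the theorem follows. ∎

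**Remark 14** ([PROVED]; the rate matrix moves). By Lemma 4(ii) and the proof of Lemma 13,
$$D^{-1}\|J_1J_1^T-J_0J_0^T\|_F^2\to2\beta\lambda_1^2>0.$$
So the relative change of $R$ during training does not vanish as $D\to\infty$.

## 6 Open Problems

1. Does the floor hold for teacher targets when $1<C\le5/4$? Beyond $C>1$, the hypothesis on $C$ in case (a) is needed only for Lemma 5(ii).
2. Extend case (a) to the squared exponential kernel and to gradient flow. Lemma 9 uses both the polynomial tail of $S$ and the positive step size.
3. Treat finitely many cosine features, and correlation lengths comparable to the spacing of the points $W_0x_d$.
4. Find usable values of $\nu_0$ and $c$. The proof shows that they do not depend on $D$, but gives no practical size.
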